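# Proximal Dose Learning Without Sacrificing a Proxy

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal outcome-weighted learning corrects for unmeasured confounding by withholding one treatment-inducing proxy from the dose rule. We show that this sacrifice can be avoided when $K$ such proxies are measured with independent noise. Every way of selecting the withheld proxy, even patient by patient, loses value of order $K^{-1/2}$ in the worst case. In contrast, a signed combination of resampled records identifies the value of every rule that reads all the proxies to within $(1-\alpha)^K$, where $\alpha$ is the noise level. The confounder is arbitrary, and the bound is optimal up to a factor of order $K$. The learning problem remains one of outcome-weighted learning. With known bridges its minimax regret is of order $n^{-1/3}+e^{-\Theta(K)}$, so logarithmically many proxies are necessary and sufficient to match a randomized trial. For evaluation at a fixed bandwidth we find a second threshold, near $K=\log^3 n$.

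## 1 Introduction

An individualized dose rule (IDR) should be free to use everything measured on a patient. Without unmeasured confounding, outcome-weighted learning (O-learning) allows this (Zhao et al., 2012; Chen et al., 2016). With a hidden confounder, proximal causal inference restores identification through a treatment-inducing proxy $Z$ and an outcome-inducing proxy $W$ (Miao et al., 2018; Cui et al., 2024). The proxies are then needed twice, to remove bias and to choose the treatment.

Existing proximal rules divide these tasks. Qi et al. (2024) identify rules that read either $Z$ or $W$, and Shen & Cui (2023) let the other covariates decide which. Recent work treats functional treatments (Long & Zhang, 2026) and regret-targeted bridge estimation (Garriga et al., 2026). The closest paper is Anonymous (2027). Its dose rules read $W$ and part of $Z$, while an auxiliary treatment proxy is reserved for the weights. It leaves two questions open: whether O-learning can handle a larger class of rules, and how to choose the auxiliary proxy when several are available.

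Rules that read every observation can be evaluated exactly when the latent state is finite and the proxy matrices are invertible (Tennenholtz et al., 2020). We assume no such structure, and exact identification is false in our setting. Work on many proxies (Deaner, 2021; Yu et al., 2025; Jung, 2026) concerns treatment effects rather than rules that read the proxies.

Our starting point is that a noisy measurement is, with some probability, pure noise. Among many measurements, one is therefore very likely to be uninformative. Replacing it by fresh noise would leave the distribution of the recommendation unchanged, and the rule would no longer need that proxy. We cannot tell which measurement this is, but inclusion–exclusion does not require us to.

This paper makes four contributions.

1. The worst-case price of selecting an auxiliary proxy is of order $K^{-1/2}$, however the selection is made (Theorem 1).
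2. The value of every IDR is identified up to an exponentially small error, with the optimal exponent (Theorems 2 and 3).
3. O-learning on an augmented data set learns rules that read all proxies. It attains the randomized-trial rate once $K$ is of order $\log n$, and no method can do so with $K=o(\log n)$ (Theorems 4 and 5).
4. At a fixed bandwidth, the minimax evaluation error is $n^{-1/2}\exp\{\Theta(\sqrt{\log^3n/K})\}$ up to logarithmic factors (Theorem 6).

Several tools are borrowed. Our extrapolation is related to the generalized jackknife (Schucany et al., 1971) and to simulation–extrapolation (Cook & Stefanski, 1994). The use of several bandwidths follows the multilevel principle (Giles, 2008). The lower bounds combine secret sharing (Shamir, 1979), the obstruction in binomial empirical Bayes (Robbins, 1956), and the complex-analytic duality used for population recovery (Moitra & Saks, 2013; Polyanskiy et al., 2017).

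Section 2 reviews the auxiliary-proxy method. Section 3 treats identification, Section 4 gives the algorithm, and Section 5 gives its rates. Section 6 discusses limitations. All proofs are in Appendix A.

## 2 Preliminaries

We observe $n$ independent copies of $(L,A,Y)$. The dose is $A\in[-1,1]$, the potential outcomes $Y(a)$ lie in $[0,1]$, and
$$L=(X,W,Z),\qquad Z=(Z_1,\dots,Z_K).$$
The confounder $U$ is unobserved. The variables $U,X,W,Z_j$ take values in arbitrary standard Borel spaces. Write $T=(U,X,W)$ and $Q(a,T)=\mathbb E[Y(a)\mid T]$.

Fix a margin $\epsilon\in(0,1)$. An IDR is a measurable map $d$ from $L$ to $[-1+\epsilon,1-\epsilon]$. Under Assumption 1 below, its value is
$$V(d)=\mathbb E\,Q(d(L),T).$$

O-learning uses the loss $\ell_\phi(t)=\min(|t|/\phi,1)$, or equivalently the triangular kernel $\kappa_\phi=(1-\ell_\phi)/\phi$. If $d$ ignores an auxiliary proxy with treatment bridge $q$, then Theorem 2 of Anonymous (2027), written with this kernel, gives
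$$V(d)=\lim_{\phi\to0}\mathbb E\big[Yq\,\kappa_\phi(A-d(L))\big].$$
This can fail when $d$ reads the auxiliary proxy, because the weight and the recommendation then share that proxy's measurement error.

## 3 Continuous dose finding with all proxies

### 3.1 Basic assumptions

**Assumption 1** (Proximal structure).

1. $Y=Y(A)$, and $(Z,A)\perp\!\!\!\perp(Y(a),W)\mid(U,X)$ for all $a$. As usual for continuous doses, this is understood to give $\mathbb E[Y\mid T,Z,A]=Q(A,T)$.
2. The dose density satisfies $0<p(a\mid U,X,Z)\le C_p$ on $[-1,1]$.
3. The function $Q(\cdot,T)$ is $C_L$-Lipschitz.

**Assumption 2** (Any $b$ proxies can be auxiliary). For some integer $1\le b\le K$, every $S\subset\{1,\dots,K\}$ of size $b$ has a bridge $q_S(Z,A,X)$ with $|q_S|\le C_q$ and
$$\mathbb E[q_S\mid U,X,A,Z_{-S}]=\frac1{p(A\mid U,X,Z_{-S})}.$$

This is the identity that Anonymous (2027) derives from its Assumptions 4–6, with $Z_S$ as the auxiliary proxy. Under those assumptions, $q_S$ is found by solving the observable equation that has $W$ in place of $U$. Taking $b>1$ covers proxies that are too weak to carry a bridge alone.

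**Assumption 3** (Independent measurement noise). There are $\alpha\in(0,1)$, known probability measures $R_1,\dots,R_K$, and a latent variable $\Lambda$ such that $Z_1,\dots,Z_K$ are independent given $(\Lambda,T)$ and
$$\mathbb P(Z_j\in\cdot\mid\Lambda,T)\ge\alpha R_j(\cdot)\qquad\text{for all }j.$$

Because of $\Lambda$, the proxies may be dependent given the confounder. The noise law need not be known. Three examples are:

- Binary tests with independent errors, each result having probability at least $\eta$. Take $R_j$ uniform and $\alpha=2\eta$.
- Uniformly bounded, arbitrarily dependent signals plus i.i.d. noise with a positive continuous density. Take $R_j$ uniform on a fixed interval.
- Readings that are independently missing with probability at least $\alpha$. Take $R_j$ to be the point mass at "missing".

For lower bounds, let $\mathfrak M_K$ be the set of models satisfying Assumptions 1–3 with the given $\alpha$ and with $b=1$, $\epsilon=1/2$, $C_p=C_L=1$ and $C_q=3$. In all our hard instances, $W$ is also complete for $U$, and $q_{\{j\}}$ depends only on $(Z_j,A)$. The lower bounds therefore apply under the auxiliary-proxy assumptions of Anonymous (2027).

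### 3.2 The price of selecting an auxiliary proxy

A *hold-out rule* sees $(X,W)$, reads proxies one at a time, and recommends a dose while at least one proxy is unread. The order of reading may depend on earlier readings and on independent randomness. This includes every fixed choice of auxiliary proxy and every sequential, patient-specific choice.

**Theorem 1.**

(i) *Under Assumptions 1 and 3, for every IDR $d$ there is an IDR that ignores one fixed proxy and has value at least $V(d)-\sqrt{(1-\alpha)/(\alpha K)}$.*

(ii) *There is a model in $\mathfrak M_K$ in which every hold-out rule has value at most*
$$\sup_dV(d)-\frac{1-\alpha}{64\sqrt K}.$$

### 3.3 Identification of rules that read every proxy

Independently of everything else, draw a uniformly random ordering of $\{1,\dots,K\}$ and independent variables $\xi_j\sim R_j$. Let $S_m$ be the first $m$ indices. Form $Z^{(m)}$ by replacing $Z_j$ with $\xi_j$ for $j\in S_m$, and put
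$$L^{(m)}=(X,W,Z^{(m)}),\qquad V_m(d)=\mathbb E\,Q(d(L^{(m)}),T).$$
Thus $V_0=V$. For $m\ge b$, the record $L^{(m)}$ does not contain $Z_{S_b}$.

**Theorem 2.** *Under Assumptions 1–3, for every IDR $d$ and every $b\le m\le K$,*
$$V_m(d)=\lim_{\phi\to0}\mathbb E\big[Yq_{S_b}\,\kappa_\phi(A-d(L^{(m)}))\big].$$
*The identified functional*
$$\underline V(d)=\sum_{m=b}^K(-1)^{m-b}\binom{m-1}{b-1}\binom Km\alpha^m\,V_m(d)$$
*satisfies*
$$0\le V(d)-\underline V(d)\le\mathbb P\{\mathrm{Bin}(K,\alpha)<b\}.$$

For $b=1$ the right side is $(1-\alpha)^K$. A maximizer of $\underline V$ is then within $(1-\alpha)^K$ of the best measurable rule. No smoothness or sparsity of the rule is needed. The exponent cannot be improved.

**Theorem 3.** *Let $\gamma_K=(1-\alpha)^{K+1}/\{131(K+1)\}$. Two models in $\mathfrak M_K$ have the same observed law and the same bridges, but the values of some IDR in them differ by at least $\gamma_K$. Every IDR falls short of the optimum by at least $\gamma_K/2$ in one of the two models.*

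The construction also works at $\alpha=0$, where Assumption 3 is vacuous. So without that assumption, the error can be of order $1/K$.

## 4 Computational algorithm

### 4.1 Extrapolating in the number of resampled proxies

The coefficients of $\underline V$ are too large for estimation. We use instead
$$V(d)\approx\sum_{i=1}^k(-1)^{i+1}\binom kiV_{ib}(d),\qquad 1\le k\le k_*:=\Big\lfloor\frac{\alpha K}{37b^2}\Big\rfloor. \tag{1}$$
The case $k=1$ is a random hold-out, and $k=2$ gives $2V_b-V_{2b}$. Lemma 2 shows that the error in (1) is at most $6^{-k}$, while the absolute values of the coefficients sum to less than $2^k$.

### 4.2 Learning the dose rule

Using one large $k$ would inflate the variance. We avoid this by splitting the kernel across scales. Fine scales are noisy but carry little signal, so a low order suffices there. Coarse scales have little variance and can afford a high order.

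Choose an integer $J\ge0$ and set $\phi=\epsilon5^{-J}$. For $0\le j\le J$, define
$$\phi_j=5^j\phi,\qquad k_j=\min(j+1,k_*),\qquad \psi_j=\begin{cases}\kappa_{\phi_j}-\kappa_{\phi_{j+1}},&j<J,\\ \kappa_{\phi_J},&j=J.\end{cases}$$
Then $\sum_j\psi_j=\kappa_\phi$. The algorithm has three steps.

1. On a separate sample, compute bridge estimates $\hat q_S$ and clip them to $[-C_q,C_q]$.
2. For each patient independently, draw the ordering and the $\xi_j$, and form $L^{(b)},L^{(2b)},\dots$.
3. Over a class $\mathcal D$ of IDRs, return a maximizer $\hat d$ of
$$\hat V(d)=\mathbb E_n\big[Y\hat q_{S_b}\Psi_d\big],\qquad \Psi_d=\sum_{j=0}^J\sum_{i=1}^{k_j}(-1)^{i+1}\binom{k_j}i\psi_j\big(A-d(L^{(ib)})\big). \tag{2}$$

Resampling is used only in training. A new patient receives $\hat d(L)$, computed from all of their actual proxies.

Maximizing (2) is the same as minimizing a signed weighted sum of losses $\ell_{\phi_j}(A-d(L^{(ib)}))$. The weights do not depend on $d$, and there are at most $(J+1)^2$ terms per patient. This is the O-learning objective of Anonymous (2027) with a bandwidth attached to each record, and its difference-of-convex decomposition applies term by term.

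## 5 Theoretical results

Let $H=\log(2N_{\mathcal D})$, where $N_{\mathcal D}$ is the size of a $\phi^3$-net of $\mathcal D$ in the supremum norm. Let $\Delta^2$ be the average of $\|\hat q_S-q_S\|_2^2$ over $|S|=b$. Expectations below are conditional on the bridge estimates.

**Theorem 4.** *Under Assumptions 1–3,*
$$\sup_{d\in\mathcal D}V(d)-\mathbb E\,V(\hat d)\le C\Bigg\{\underbrace{\sqrt{\frac H{n\phi}}}_{\rm I}+\underbrace{\frac\Delta{\sqrt\phi}}_{\rm II}+\underbrace{\vphantom{\frac11}\phi}_{\rm III}+\underbrace{\vphantom{\frac11}6^{-k_*}}_{\rm IV}\Bigg\},$$
*where $C$ depends only on $\epsilon,C_p,C_L,C_q$.*

Terms I–III are the sampling, bridge and smoothing errors that already arise for a rule with an auxiliary proxy. Up to constants, term IV is the entire cost of reading all the proxies.

For a finite class, tuning $\phi$ gives regret of order $(H/n)^{1/3}+\Delta^{2/3}+6^{-k_*}$. For bounded linear rules in $v$ bounded features, $H=O(v\log n)$. With $\Delta$ of order $n^{-1/4}$, the bridge term is the rate $n^{-1/6}$ of Anonymous (2027), now for rules that withhold nothing.

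Let $\mathcal R(n,K)$ be the minimax expected regret over models in $\mathfrak M_K$ and classes $\mathcal D$ of two rules. The learner is given $\mathcal D$, the $R_j$ and the true bridges, and may output any rule.

**Theorem 5.** *For constants $c,C>0$ depending only on $\alpha$,*
$$c\Big\{n^{-1/3}+\frac{(1-\alpha)^K}K\Big\}\le\mathcal R(n,K)\le C\big\{n^{-1/3}+e^{-\alpha K/21}\big\}.$$

The $n^{-1/3}$ lower bound already holds in a randomized trial. This rate is attained when $K\ge7\alpha^{-1}\log n$, and attaining it requires
$$K\ge(1-o(1))\frac{\log n}{3\log\{1/(1-\alpha)\}}.$$
By Theorem 1, a method that outputs hold-out rules needs $K\gtrsim n^{2/3}$ for the same worst-case guarantee.

When the bandwidth does not shrink, the benchmark is $n^{-1/2}$ and the variance cost of extrapolation becomes visible. Consider the smoothed value
$$\tilde V(d)=\mathbb E\int\kappa_{1/2}(t)\,Q(d(L)+t,T)\,dt.$$
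Let $\mathcal E(n,K)$ be the minimax mean absolute error for estimating it, over $\mathfrak M_K$ and all IDRs $d$. The estimator is given $d$, the $R_j$ and the bridges.

**Theorem 6.** *Fix $\alpha\le1/10$. There are $c,C>0$ such that, for all large $n$ and all $K\ge64\alpha^{-1}\log n$,*
$$(\log n)^{-C}\exp\Big(c\sqrt{\tfrac{\log^3n}K}\Big)\le\sqrt n\,\mathcal E(n,K)\le(\log n)^{C}\exp\Big(C\sqrt{\tfrac{\log^3n}K}\Big).$$
*The upper bound holds for every $\alpha\in(0,1)$.*

In this range, the error is $n^{-1/2+o(1)}$ exactly when $K/\log n\to\infty$. It is $n^{-1/2}$ up to logarithmic factors exactly when $K\gtrsim\log^3n/(\log\log n)^2$.

## 6 Discussions

With many noisy proxies, both questions of Anonymous (2027) have answers. O-learning extends to rules that read every measured variable, and selecting an auxiliary proxy is far from optimal in the worst case.

The results have limits. They need independent noise and a bridge for each small set of proxies, and they give little for $K=2$ unless $\alpha$ is close to one. Theorem 4 concerns a global maximizer, which difference-of-convex iterations need not find. The lower bounds use deliberately adverse models, so a hold-out may cost less in a particular application. We have not optimized constants or run experiments. The exact constant in the $\log n$ threshold remains open, as does the lower bound of Theorem 6 for large $\alpha$.

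## A Technical proofs

### A.1 Supporting lemmas

**Lemma 1.** *Under Assumptions 1 and 2, if $m\ge b$ and $\psi$ is bounded and supported in $[-\epsilon,\epsilon]$, then*
$$\mathbb E\big[Yq_{S_b}\psi(A-d(L^{(m)}))\big]=\mathbb E\int\psi(t)\,Q(d(L^{(m)})+t,T)\,dt.$$

*Proof.* Condition on the ordering and on $\xi$, and write $S=S_b$. Then $d(L^{(m)})$ is a function of $(T,Z_{-S})$. Replace $Y$ by $Q(A,T)$.

Since $(Z,A)\perp\!\!\!\perp W\mid(U,X)$, the density of $A$ given $(T,Z_{-S})$ is $p(a\mid U,X,Z_{-S})$. For the same reason, Assumption 2 shows that $\mathbb E[q_S\mid T,Z_{-S},A=a]$ is the reciprocal of this density. The two cancel on integrating over $a$. ∎

Under Assumption 3, each conditional law of $Z_j$ has the Doeblin decomposition $\alpha R_j+(1-\alpha)P_j^\circ$. We can therefore generate $(T,Z)$ as follows. Draw $(\Lambda,T)$ and, independently, i.i.d. Bernoulli$(\alpha)$ variables $e_1,\dots,e_K$. Then draw the $Z_j$ independently, from $R_j$ if $e_j=1$ and from $P_j^\circ$ otherwise. Put $|e|=\sum_je_j$.

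**Lemma 2.** *Under Assumption 3, let $|F|\le1$ and $g_m=\mathbb E\,F(T,Z^{(m)})$.*

(a) $\binom Km\alpha^mg_m=\mathbb E\big[\binom{|e|}mF(T,Z)\big]$.

(b) *If $k\ge1$ and $m+k\le K$, then*
$$\Big|\sum_{i=0}^k(-1)^i\binom kig_{m+i}\Big|\le\Big(\frac{1-\alpha}\alpha\Big)^{k/2}\binom{K-m}k^{-1/2}\le\Big(\frac k{\alpha(K-m)}\Big)^{k/2}.$$

(c) *Let $M$ be a random integer in $[b,\bar M]$, with $k\bar M<K$. Define $c_m$ by $(1-\mathbb Eu^M)^k=1-\sum_{m\ge b}c_mu^m$. Then*
$$\Big|g_0-\sum_mc_mg_m\Big|\le(\mathbb EM)^k\Big(\frac k{\alpha(K-k\bar M)}\Big)^{k/2}.$$
*For $M\equiv b$ and $1\le k\le k_*$, the coefficients are those of (1) and the bound is at most $6^{-k}$.*

*Proof.* Let $\bar F(e)=\mathbb E[F(T,Z)\mid e]$. Resampling the proxies in a fixed set $S$ has the same effect on the law of $(T,Z)$ as setting $e_j=1$ on $S$. The resulting mean of $F$ is
$$\mathbb E\,\bar F(e\vee1_S)=\mathbb E\Big[\bar F(e)\prod_{j\in S}\frac{e_j}\alpha\Big].$$
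Summing over $|S|=m$ proves (a).

For (b), let $S$ be a uniform $m$-set and $S'$ a uniform $k$-subset of its complement. Expanding the product shows that the alternating sum equals
$$\mathbb E\Big[\bar F(e\vee1_S)\prod_{j\in S'}\Big(1-\frac{e_j}\alpha\Big)\Big].$$
The factors are independent, with mean zero and variance $(1-\alpha)/\alpha$. Products over distinct sets $S'$ are thus orthogonal. For fixed $S$, their average over $S'$ has second moment $\{(1-\alpha)/\alpha\}^k/\binom{K-m}k$. Apply Cauchy–Schwarz, and then $\binom{K-m}k\ge\{(K-m)/k\}^k$.

For (c), write
$$(1-\mathbb Eu^M)^k=(1-u)^k\Big(\sum_{i\ge0}\mathbb P(M>i)u^i\Big)^k.$$
The last factor has degree at most $k(\bar M-1)$ and nonnegative coefficients summing to $(\mathbb EM)^k$. Apply (b) to each of its monomials.

Finally, $k\le k_*$ gives $K-kb\ge36K/37$, so $b^2k/\{\alpha(K-kb)\}\le1/36$. ∎

**Lemma 3** (Le Cam's two-point bound). *Suppose $\int\sqrt{dP_+dP_-}\ge1-1/(2n)$. Suppose also that the losses under $P_+$ and $P_-$ are nonnegative and sum to at least $g$ for every decision. Then every procedure based on $n$ observations has risk at least $g/16$ under one of the two laws.*

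*Proof.* The product laws have affinity at least $1/2$. Hence $\int\min(dP_+^n,dP_-^n)\ge\frac12(\frac12)^2$, and the two risks sum to at least $g/8$. ∎

We will use that the laws Bernoulli$(\frac12\pm\eta)$ have affinity $\sqrt{1-4\eta^2}\ge1-4\eta^2$.

**The hard models.** Let $s$ be uniform on $\{-1,1\}$. Encode it in $D$ shares, so that any $D-N_0$ shares determine $s$ and any smaller set is independent of $s$. Here $0\le N_0<D$. Shamir's scheme does this by evaluating, at $D$ distinct nonzero points of a large prime field, a uniformly random polynomial of degree less than $D-N_0$ with constant term $s$.

Let $U$ consist of this polynomial and an independent variable $\rho\sim\mu$. Given $U$, the shares are independently erased, that is, replaced by a symbol $\bot$. We use two designs.

- *Single design.* Here $D=K$, and $Z_j$ is share $j$, erased with probability $\rho$. The law $\mu$ has at most two support points, both in $[\alpha,1)$.
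- *Double design.* Here $D=2K$, and $Z_j$ is a pair of shares, erased with probabilities $\rho$ and $\rho'=2\rho/(1+\rho)$. The law $\mu$ is supported in $[1/4,1/2]$, and $\alpha\le1/10$.

Let $N$ be the total number of erased shares, and let $P_\rho(\cdot)$ be its mass function given $\rho$. With $\lambda=\rho/(1-\rho)$ we have $\rho'/(1-\rho')=2\lambda$. So in both designs, the probability of an erasure pattern is $\lambda^N$ times a function of the pattern alone times a function of $\rho$ alone. In particular, $N$ is sufficient for $\rho$.

Given $(U,Z)$, the dose has density $1/(2+\rho)$ on $(0,1]$ and $(1+\rho)/(2+\rho)$ on $[-1,0]$. An independent fair coin sets $W=U$ or $W=\bot$, which makes $W$ complete for $U$. For a function $\tau$ with $|\tau|\le1$, the models $P_\pm$ have Bernoulli outcomes with means
$$Q_\pm(a,T)=\tfrac12\pm\tfrac12\max(a,0)\,s\,\tau(\rho)\,\mathbb I(W=\bot).$$

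Define the signed measure $\sigma(d\rho)=\tau(\rho)\mu(d\rho)/(2+\rho)$, and set
$$f(i)=\int P_\rho(i)\,d\sigma,\qquad \nu(i)=\int\frac{P_\rho(i)}{2+\rho}\,d\mu,\qquad G=\int(2+\rho)P_\rho(N_0)\,d\sigma.$$
Let $d_\pm$ recommend $1/2$ when $N=N_0$ and $s=\pm1$, and $-1/2$ otherwise. These rules are functions of $Z$.

**Lemma 4.** *Both models belong to $\mathfrak M_K$ and have the same bridges. Moreover:*

(a) *$V_+(d)+V_-(d)=1$ for all $d$, and $V_\pm(d_\pm)=\frac12+G/16$. The same holds for $\tilde V$.*

(b) *The observed laws have affinity at least $1-\sum_{i\le N_0}f(i)^2/\nu(i)$.*

*Proof.* Assumption 1 is immediate. Assumption 3 holds with $R_j$ the point mass at full erasure, since $\rho\ge\alpha$ in the single design and $\rho\rho'\ge1/10$ in the double design.

For $a>0$, take $q_{\{j\}}$ to be $2$ plus the indicator that the first share of $Z_j$ is erased. Its mean is $2+\rho$. For $a\le0$, the required mean is
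$$\frac{2+\rho}{1+\rho}=2-\frac{\rho'}2.$$
In the double design, take $2$ minus half the indicator that the second share is erased. In the single design, interpolate the required mean on the support of $\mu$ by an affine function with slope in $[-1,0]$, and evaluate that function at the erasure indicator. All these bridges are bounded by $3$.

Part (a) follows from the formula for $Q_\pm$. The four factors of $1/2$ are the amplitude, the dose, $\mathbb P(s=1)$ and $\mathbb P(W=\bot)$. Smoothing does not change the values of $d_\pm$, because $\max(a,0)$ is affine on each half of $[-1,1]$.

For (b), the law of $(W,Z,A)$ is common to both models. Given these variables, $Y$ has mean $\frac12\pm\eta$, where
$$\eta=\tfrac12As\,\frac{f(N)}{\nu(N)}\quad\text{on }\{W=\bot,\ A>0,\ N\le N_0\},$$
and $\eta=0$ elsewhere. This uses the sufficiency of $N$ and the fact that $s$ remains uniform when $N>N_0$. Since $\mathbb P(N=i,A>0)=\nu(i)$, the bound follows. ∎

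**Lemma 5.** *Let $0<\delta<1$ and $0\le\lambda_0\le3/5$. Suppose a polynomial $\Phi$ satisfies $|\Phi|\le B$ on the unit disc, with $B\ge1$, and $|\Phi|\le\beta\le1$ on $[1-\delta,1]$. Then $|\Phi(-\lambda_0)|\le B\beta^{\delta/13}$.*

*Proof.* Remove the segment $[1-\delta,1]$ from the disc, and let $\omega$ be its harmonic measure seen from $-\lambda_0$. The two-constants theorem (Ransford, 1995) gives $|\Phi(-\lambda_0)|\le B^{1-\omega}\beta^\omega$.

Put $\zeta=(1-u)/(1+u)$ and $t=\delta/(2-\delta)$. The map $u\mapsto\sqrt{\zeta^2-t^2}$ sends the slit disc onto the right half-plane and the slit onto $[-it,it]$. Hence
$$\omega=\frac2\pi\arcsin\Big(t\,\frac{1-\lambda_0}{1+\lambda_0}\Big)\ge\frac\delta{4\pi}\ge\frac\delta{13}.\qquad∎$$

### A.2 Proofs for Section 3

**Proof of Theorem 1.** (i) Apply Lemma 2(b) with $m=0$, $k=1$ and $F=Q(d(L),T)$. This gives $V_1(d)\ge V(d)-\sqrt{(1-\alpha)/(\alpha K)}$. Now $V_1(d)$ is an average of the values of rules obtained by fixing one argument $Z_j$ of $d$ at a constant. One of these rules is at least as good as the average.

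(ii) Use $P_+$ in the single design with $\rho\equiv\alpha$ and $\tau\equiv1$. Let $N_0$ be a mode of $\mathrm{Bin}(K-1,\alpha)$. By Chebyshev's inequality, its probability is at least $1/(4\sqrt K)$. The rule that recommends $1/2$ when $N\le N_0$ and $s=1$, and $-1/2$ otherwise, has value
$$\tfrac12+\tfrac1{16}\mathbb P\{\mathrm{Bin}(K,\alpha)\le N_0\}.$$

Now take a hold-out rule, and condition on its randomness and on $W=\bot$. We may assume that it reads exactly $K-1$ proxies. Each newly read proxy is erased with probability $\alpha$, independently of $U$ and of earlier readings. The number $N'$ of erasures it sees is therefore $\mathrm{Bin}(K-1,\alpha)$ and independent of $s$.

A transcript specifies the values of certain proxies. If $N'\ge N_0$, it contains fewer than $K-N_0$ shares, so $s$ is uniform given the transcript. The value of the rule is thus at most $\frac12+\frac1{16}\mathbb P(N'\le N_0-1)$. The two values differ by at least
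$$\frac{(1-\alpha)\,\mathbb P(N'=N_0)}{16}\ge\frac{1-\alpha}{64\sqrt K}.\qquad∎$$

**Proof of Theorem 2.** The first claim follows from Lemma 1 and the Lipschitz property of $Q$. The inclusion–exclusion formula states that
$$\mathbb I(|e|\ge b)=\sum_{m=b}^K(-1)^{m-b}\binom{m-1}{b-1}\binom{|e|}m.$$
Combining it with Lemma 2(a) gives
$$V(d)-\underline V(d)=\mathbb E\big[Q(d(L),T)\,\mathbb I(|e|<b)\big].$$
Since $0\le Q\le1$, the bounds follow. ∎

**Proof of Theorem 3.** Use the single design with $N_0=0$, so that $P_\rho(0)=(1-\rho)^K$. Let $\mu$ be uniform on $\alpha$ and $\rho_1=\alpha+(1-\alpha)/(K+1)$. Choose $\tau$ so that
$$\sigma(\{\rho_1\})=\frac16,\qquad\sigma(\{\alpha\})=-\frac16\Big(\frac{1-\rho_1}{1-\alpha}\Big)^K.$$
Then $|\tau|\le1$ and $f(0)=0$. By Lemma 4(b), the observed laws coincide. Also
$$G=\frac16(\rho_1-\alpha)(1-\rho_1)^K=\frac{(1-\alpha)^{K+1}}{6(K+1)}\Big(\frac K{K+1}\Big)^K\ge8\gamma_K.$$
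By Lemma 4(a), the two values of $d_+$ differ by $G/8$. For any rule $d$,
$$\{V_+(d_+)-V_+(d)\}+\{V_-(d_-)-V_-(d)\}=G/8\ge\gamma_K. \tag{3}$$
This proves both claims. ∎

### A.3 Proofs for Section 5

**Proof of Theorem 4.** Regret is at most one, so we may assume $k_*\ge1$ and $H\le n\phi$. It suffices to bound $\mathbb E\sup_{\mathcal D}|\hat V-V|$.

*Step I: bias with the true bridges.* Define
$$F_j(T,z)=\int\psi_j(t)\,Q(d(X,W,z)+t,T)\,dt.$$
For $j<J$, the function $\psi_j$ is a difference of two probability kernels, so $|F_j|\le C_L(\phi_j+\phi_{j+1})$. Also $|F_J|\le1=\phi_J/\epsilon$. Thus $|F_j|\le C\phi_j$ for all $j$.

Since $\sum_j\psi_j=\kappa_\phi$, we have $|\sum_j\mathbb EF_j(T,Z)-V(d)|\le C_L\phi$. Applying Lemmas 1 and 2(c) at each scale gives
$$\big|\mathbb E[Yq_{S_b}\Psi_d]-V(d)\big|\le C_L\phi+C\sum_{j=0}^J5^j\phi\,\big(6^{-j-1}+6^{-k_*}\big)\le C\big(\phi+6^{-k_*}\big).$$

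*Step II: size of $\Psi_d$.* Given $L$, the ordering and $\xi$, the dose has density at most $C_p$. Hence $\|\psi_j(A-d(L^{(m)}))\|_2\le C\phi_j^{-1/2}$. The coefficients at scale $j$ have absolute sum at most $2^{j+1}$. Because $2<\sqrt5$,
$$\|\Psi_d\|_2\le C\sum_j2^{j}(5^j\phi)^{-1/2}\le C\phi^{-1/2}.$$
In the same way,
$$|\Psi_d|\le C\phi^{-1},\qquad|\Psi_d-\Psi_{d'}|\le C\phi^{-2}\|d-d'\|_\infty.$$

*Step III: bridge and sampling errors.* By Cauchy–Schwarz,
$$\big|\mathbb E[Y(\hat q_{S_b}-q_{S_b})\Psi_d]\big|\le C\Delta\phi^{-1/2}.$$
Passing to the $\phi^3$-net changes $\hat V$ and its mean by at most $C\phi$. Bernstein's maximal inequality on the net gives
$$\mathbb E\sup_{\mathcal D}|\hat V-\mathbb E\hat V|\le C\Big\{\sqrt{\frac H{n\phi}}+\frac H{n\phi}+\phi\Big\}.$$
Adding the three bounds completes the proof. ∎

**Proof of Theorem 5.** For the upper bound, apply Theorem 4 with $\Delta=0$, $H\le\log4$ and $\phi\asymp n^{-1/3}$. Note that $6^{-k_*}\le6e^{-\alpha K/21}$.

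Equation (3), with $\mathcal D=\{d_+,d_-\}$, gives $\mathcal R(n,K)\ge\gamma_K/2$.

For the other term, let $U$ and $L$ be constant and $A$ uniform. Take Bernoulli outcomes with means $\frac12\pm h(a)$, where
$$h(a)=\max\big(t-|a-\tfrac12|,\,0\big),\qquad t=\tfrac12n^{-1/3}.$$
The affinity is at least $1-2\int h^2=1-1/(6n)$. The class of constant rules $\{1/2,-1/2\}$ contains an optimal rule in each model, and the two regrets of any rule sum to $t$. Lemma 3 gives $\mathcal R(n,K)\ge t/16$. ∎

**Proof of Theorem 6.**

*Step I: upper bound.* We apply Lemma 2(c) with a polynomial $1-\mathbb Eu^M$ whose modulus on the unit circle barely exceeds one, a device in the spirit of Halász (1983). Put
$$k=\lceil\log_2n\rceil,\qquad r=\min\Big\{k,\ \Big\lfloor\sqrt{\alpha K/(32k)}\Big\rfloor\Big\}\ge1.$$
Let $M_0$ be geometric on $\{0,1,\dots\}$ with mean $r$, and set $M=1+\min(M_0,r^2)$. Then $\mathbb EM\le2r$ and $k\bar M\le2kr^2\le K/2$. By Lemmas 1 and 2(c), the estimator
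$$\mathbb E_n\Big[Yq_{S_1}\sum_mc_m\,\kappa_{1/2}(A-d(L^{(m)}))\Big]$$
has bias at most $\{8r^2k/(\alpha K)\}^{k/2}\le2^{-k}\le1/n$. Its standard deviation is at most $6\sum_m|c_m|/\sqrt n$.

For $|u|=1$, put $z=r(1-u)$, so that $\operatorname{Re}z\ge0$. Since $\mathbb Eu^{M_0}=1/(1+z)$,
$$\big|1-\mathbb Eu^{1+M_0}\big|=\Big(1+\frac1r\Big)\frac{|z|}{|1+z|}\le1+\frac1r.$$
Truncating $M_0$ changes this by at most $2\mathbb P(M_0>r^2)\le2/r$. Cauchy–Schwarz and Parseval's identity now give
$$\sum_m|c_m|\le\sqrt{2kr^2}\,\Big(1+\frac3r\Big)^k\le\sqrt2\,k^{3/2}e^{3k/r}.$$
As $k/r\le1+C\sqrt{\log^3n/K}$, the upper bound follows.

*Step II: setting up the lower bound.* Put
$$\delta=\frac14\sqrt{\frac{\log n}K}\le\frac1{32},\qquad x=\frac{\delta\log n}{104}=\frac1{416}\sqrt{\frac{\log^3n}K}.$$
The randomized trial in the previous proof, with $h\equiv1/(4\sqrt n)$, shows that $\mathcal E(n,K)\ge c/\sqrt n$. This settles the case $x\le3$. Assume now that $x>3$, so that $K\le\log^3n$.

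Use the double design. The mean of $N$ is $K(\rho+\rho')$, which increases continuously in $\rho$. It equals $0.65K$ at $\rho=1/4$ and $5K/6$ at $\lambda=1/2$. For large $n$ we can choose $\lambda_0\in[1/2,3/5]$, with corresponding value $\rho_0$, at which the mean is an integer. Let $N_0$ be this integer.

Darroch (1964) proved that an integer mean of a sum of independent Bernoulli variables is also a mode. Hence $P_{\rho_0}(N_0)\ge1/(3K)$.

Let $I$ be the set of $\rho$ for which $u=\lambda_0/\lambda$ lies in $[1-\delta,1]$. It is contained in $[1/3,1/2]$. For $\rho\in I$, the law $P_\rho$ is the exponential tilt of $P_{\rho_0}$ with parameter $\theta=-\log u\in[0,2\delta]$. Hoeffding's lemma gives
$$P_\rho(N_0)\ge P_{\rho_0}(N_0)\,e^{-K\theta^2/4}\ge\frac{n^{-1/16}}{3K}. \tag{4}$$

*Step III: small weights cannot represent the target.* Let $\Gamma=e^x/(24K)$. We claim that, whenever $\max_i|w_i|\le\Gamma$,
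$$\sup_{\rho\in I}\Big|(2+\rho)P_\rho(N_0)-\sum_{i\le N_0}w_iP_\rho(i)\Big|>n^{-1/4}. \tag{5}$$
Suppose not, and define the polynomials
$$\Pi(u)=\sum_{i\le N_0}w_i\frac{P_{\rho_0}(i)}{P_{\rho_0}(N_0)}u^{N_0-i},\qquad\Phi(u)=(u+\lambda_0)\{\Pi(u)-2\}-\lambda_0.$$
On the unit disc, $|\Pi|\le3K\Gamma$, so $|\Phi|\le6K\Gamma+5$.

Next, $\sum_iw_iP_\rho(i)=P_\rho(N_0)\Pi(u)$ and $\rho=\lambda_0/(u+\lambda_0)$. The failure of (5), together with (4), therefore gives
$$|\Phi(u)|\le6Kn^{-3/16}\le n^{-1/8}\qquad\text{for }u\in[1-\delta,1]$$
when $n$ is large. But $|\Phi(-\lambda_0)|=\lambda_0\ge1/2$. Lemma 5 yields
$$\tfrac12\le(6K\Gamma+5)e^{-x}=\tfrac14+5e^{-x}<\tfrac12,$$
a contradiction. This proves (5).

*Step IV: the two models.* Apply Hahn–Banach separation in $C(I)$ to (5). It gives a signed measure $\sigma$ on $I$ with $\|\sigma\|=1$ and
$$G-\Gamma\sum_{i\le N_0}|f(i)|\ge n^{-1/4}.$$
Rescale $\sigma$ so that $G=\Gamma/(15K\sqrt n)$. Since $e^x\le n^{1/3328}$, for large $n$ we obtain
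$$\|\sigma\|\le\frac16,\qquad\sum_{i\le N_0}|f(i)|\le\frac1{15K\sqrt n}.$$

For each integer $i\in[0.65K,N_0]$, take the value of $\rho\in[1/4,\rho_0]$ at which $N$ has mean $i$. Let $\mu_0$ be uniform on these at most $3K$ points, and set
$$\mu=3|\sigma|+(1-3\|\sigma\|)\mu_0,\qquad\tau=(2+\rho)\frac{d\sigma}{d\mu}.$$
Then $\mu$ is a probability measure and $|\tau|\le1$.

For $0.65K\le i\le N_0$, Darroch's theorem gives $\nu(i)\ge1/(54K^2)$. For smaller $i$, use $|f(i)|\le\nu(i)$ and Hoeffding's inequality:
$$\sum_{i<0.65K}\frac{f(i)^2}{\nu(i)}\le\sum_{i<0.65K}|f(i)|\le\sup_{\rho\in I}\mathbb P_\rho(N<0.65K)\le e^{-K/32}\le n^{-2}.$$
Together these give
$$\sum_{i\le N_0}\frac{f(i)^2}{\nu(i)}\le\frac{54}{225n}+\frac1{n^2}\le\frac1{2n}.$$
By Lemma 4, the two models satisfy the affinity condition of Lemma 3, and their values of $\tilde V(d_+)$ differ by $G/8$. Hence
$$\mathcal E(n,K)\ge\frac G{128}=\frac{e^x}{46080\,K^2\sqrt n}.$$
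Since $K\le\log^3n$, this is the claimed lower bound. ∎
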